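# Nested Recursive Confidence Regions and the Number of Their Extreme Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bielecki, Chen and Cialenco update a confidence ellipsoid for a $d$-dimensional parameter recursively, through $2d$ of its points. We ask whether a region with a description of fixed size can be updated so that a rejected parameter is never readmitted. We work with controlled Gaussian chains, where information may grow at different speeds in different directions. Any sequence of confidence ellipsoids can be replaced recursively by nested polytopes with $2^d$ extreme points, at the cost of a constant factor. No smaller number of extreme points suffices. When each observation concerns one coordinate, we find the cost of every smaller budget: up to iterated logarithms, the best normalized radius is $(\log n)^{1/k}$, where $k$ is an explicit function of the budget. Ellipsoids themselves cannot be nested at constant cost, and their attainable radii are characterized by an integral test.

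**Keywords:** recursive confidence regions; nested confidence sequences; extreme points; adaptive robust control.

**MSC2020:** 62F25, 62L12, 52B11, 60G42, 93E35.

## 1 Introduction

Consider a controlled Markov chain whose transitions depend on an unknown vector $\theta^*\in\mathbb R^d$. A robust controller guards against every parameter in the current confidence region. Dynamic programming then requires that the region have a description of fixed size, and that this description be updated recursively.

Bielecki, Chen and Cialenco [BCC17] gave such a recursion for ergodic chains, for use in the control method of [BCCCJ19]. Their region is an ellipsoid, encoded by $2d$ boundary points which they call its extreme points. Successive ellipsoids need not be nested. A parameter that has been rejected may return, and a decision certified as safe may lose its certificate. Intersecting all past regions removes this defect, but the description of the intersection keeps growing.

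We therefore ask what it costs to keep a recursive region both nested and simple. We treat two meanings of "simple": ellipsoids, and polytopes with at most $m$ extreme points. For the latter, the worst case of a convex loss is found by $m$ evaluations.

With nonsingular Fisher information, as in [BCC17], every shape can be nested at constant cost (Remark 2.2). The question has substance when some directions are learned much faster than others. This is common under feedback, and it is the setting of this paper.

Nested sets are a standing requirement in robust adaptive predictive control [TFSM14, LCA19, LCK21], where they ensure recursive feasibility; see [LCK21, Proposition 7]. The usual way to bound their complexity there is to prescribe the facet normals in advance. The recursive parallelotopes of Vicino and Zappa [VZ96] can rotate, but need not be nested. Time-uniform confidence regions are classical [DR67, APS11], and we use them as inputs.

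The closest lower bound we know is that of Makarychev, Manoj and Ovsiankin [MMO23, Theorem 5]. They show that monotone streaming algorithms for the ellipsoidal rounding of a growing convex hull lose a factor logarithmic in its aspect ratio. Their input is adversarial and their sets increase. Here the sets decrease, the data are random, and the lower bounds hold at almost every parameter. We know of no earlier bound on the number of extreme points of nested regions.

To describe the results, put
$$m_k=\max\Big\{\prod_{j=1}^k(d_j+1):\ d_1,\dots,d_k\in\mathbb N_0,\ \sum_j d_j=d\Big\},\qquad 1\le k\le d .$$
The maximum is attained at nearly equal parts, and $d+1=m_1<m_2<\dots<m_d=2^d$. Radii are measured in the norm of the information matrix $V_n$.

- Parallelotopes can follow any sequence of ellipsoids, in a nested and recursive way, within a factor depending only on $d$. Polytopes with fewer than $2^d$ extreme points cannot.
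- Suppose that each observation concerns one coordinate and that $m_k\le m<m_{k+1}$. The best radius that can be guaranteed with $m$ extreme points is $(\log n)^{1/k}$, up to powers of $\log\log n$. With $2^d$ extreme points, $\sqrt{\log\log n}$ is attained.
- Nested ellipsoids can guarantee the radius $\beta(\log\det V_n)$ if and only if $\int_0^\infty\beta^{-2}<\infty$. In particular, they cannot guarantee any constant multiple of the usual radius $\sqrt{\log\det V_n}$.

Section 2 fixes the model. Section 3 states the lower bounds. Section 4 gives the matching recursions and the main theorem, and Section 5 contains examples. The longer proofs are in the Appendix.

## 2 Preliminaries

Fix $d\ge2$, $\alpha\in(0,1)$ and $\boldsymbol\Theta=[-1,1]^d$. Superscripts denote coordinates, and $\theta^G$ is the restriction of $\theta$ to a set $G$ of coordinates. We write $|\cdot|$ for the Euclidean norm and $\|v\|_V^2=v^TVv$. The filtration $(\mathscr F_n)$ is generated by the observations and by any independent randomization.

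**Assumption M.** Under $\mathbb P_{\theta^*}$, $\theta^*\in\mathbb R^d$, the observations satisfy
$$Z_n=x_n^T\theta^*+\xi_n,\qquad n\ge1,$$
where $x_n$ is $\mathscr F_{n-1}$-measurable and $\xi_n$ is standard normal and independent of $\mathscr F_{n-1}$.

This assumption is in force throughout. For a controlled chain, $x_n$ is a function of $Z_{n-1}$ and of the last control. We call $(x_n)$ the *design*, and we set
$$V_n=\mathrm{Id}+\sum_{t\le n}x_tx_t^T,\qquad \hat\theta_n=V_n^{-1}\sum_{t\le n}x_tZ_t,\qquad \ell_n=\log\det V_n .$$
These quantities are computed recursively. A *coordinate design* is one in which every $x_n$ is a standard basis vector. In that case $V_n$ is diagonal, and its entries $N_1(n),\dots,N_d(n)$ are called the *counts*.

An ellipsoid is an affine image of the closed unit ball. The empty set is admitted both as an ellipsoid and as a polytope.

**Definition 2.1.** A *nested sequence* is an adapted sequence of compact convex sets $F_0\supset F_1\supset\cdots$ in $\mathbb R^d$. Its *radius* is $r_n=\sup_{\theta\in F_n}\|\theta-\theta^*\|_{V_n}$. For a sequence $\gamma_n$, consider the event
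$$\{\theta^*\in F_n\text{ for all }n,\ \text{ and }\ r_n=O(\gamma_n)\}. \tag{2.1}$$
The nested sequence *attains the rate* $\gamma_n$ if this event has $\mathbb P_{\theta^*}$-probability at least $1-\alpha$ for every $\theta^*\in\boldsymbol\Theta$. It *misses the rate* if this probability is zero for Lebesgue almost every $\theta^*$.

For nested sets, coverage at all times is the same requirement as asymptotic coverage.

We use two known bounds. By [APS11, Theorem 2], for every design and every $\theta^*\in\boldsymbol\Theta$, with probability at least $1-\alpha$,
$$\|\hat\theta_n-\theta^*\|_{V_n}\le\sqrt d+\sqrt{\ell_n+2\log(1/\alpha)}\quad\text{for all }n. \tag{2.2}$$
In a coordinate design, the noise variables attached to one coordinate form an initial segment of an i.i.d. sequence. The law of the iterated logarithm therefore gives a constant $\kappa=\kappa(d,\alpha)$ such that, with probability at least $1-\alpha$,
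$$|\hat\theta^i_n-\theta^{*i}|\le\tfrac12w_i(n)\quad\text{for all }i,n,\qquad\text{where } w_i(n)=\kappa\sqrt{\frac{\log\log(16N_i(n))}{N_i(n)}} . \tag{2.3}$$
The widths $w_i(n)$ are nonincreasing in $n$. Thus, without nestedness, there are confidence ellipsoids of radius $O(\sqrt{1+\ell_n})$ for every design, and of radius $O(\sqrt{\log\log n})$ for coordinate designs.

**Remark 2.2.** Suppose that $V_n$ has bounded condition number. Up to a constant factor, the confidence ellipsoids are then Euclidean balls $B(\hat\theta_n,\epsilon_n)$. Let $K$ be any convex body with $B(0,1)\subset K\subset B(0,c)$. Report $\hat\theta_t+4\epsilon_tK$, where $t$ is the time of the last update, and update as soon as $\epsilon_n\le\epsilon_t/(2c)$. If the two confidence balls intersect, the new set lies in $B(\hat\theta_t,4\epsilon_t)$, and hence in the old set. If they do not, report the empty set. So in this case every shape can be nested at constant cost.

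## 3 Lower bounds for nested regions

### 3.1 Polytopes

**Theorem 3.1.** *Let $1\le k\le d-1$. There is a deterministic coordinate design, which samples every coordinate infinitely often, for which every nested sequence of polytopes with fewer than $m_{k+1}$ extreme points misses the rate*
$$(\log n)^{1/k}(\log\log n)^{-6}.$$

A triangle in the plane shows the mechanism. Suppose that only the horizontal coordinate is being learned. At the top or at the bottom of the triangle there is a lone vertex. It has to move sideways, towards $\theta^{*1}$, and it can do so only by moving towards the other vertices. Each gain in horizontal precision thus consumes some height, although nothing has been learned about the vertical coordinate. A rectangle avoids this because both of its ends have two vertices.

The proof, in Appendix A.2, applies this observation to $k+1$ groups of coordinates that are learned on different time scales.

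### 3.2 Ellipsoids

**Assumption B.** The function $\beta:[0,\infty)\to[1,\infty)$ is nondecreasing, and $\sup_x\beta(2x)/\beta(x)<\infty$.

**Theorem 3.2.** *Let Assumption B hold. Consider a deterministic coordinate design with $\liminf_n N_1(n)/n>0$ and*
$$\frac1{\log(2N_2(n))}\int_0^{\log n}\frac{dx}{\beta(x)^2}\longrightarrow\infty . \tag{3.1}$$
*Then every nested sequence of ellipsoids misses the rate $\beta(\log n)$.*

This proof is also in Appendix A.2. Neither theorem restricts the memory or the computation used to produce the regions.

## 4 Recursive construction of nested confidence regions

### 4.1 Parallelotopes

The first construction is deterministic. It is a form of Gaussian elimination with threshold pivoting.

We store affine functions $f_1,\dots,f_d$. The function $f_i$ depends only on $\theta^1,\dots,\theta^i$, and its coefficient $[f_i]_i$ of $\theta^i$ is nonzero. The region is the parallelotope
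$$F=\{\theta:\ |f_i(\theta)|\le9^i/3,\ i=1,\dots,d\}.$$
Its $2^d$ extreme points solve the triangular systems $f_i=\pm9^i/3$.

For an affine function $u$ of $\theta^1,\dots,\theta^i$, we define the following operation.

> **Insert$(u,i)$.** If $i=0$, then $u$ is a constant; if $|u|>1$, declare the region empty from now on. If $i\ge1$:
>
> 1. If $|[u]_i|>2|[f_i]_i|$, exchange $u$ and $f_i$.
> 2. With $\gamma=[u]_i/[f_i]_i$, call Insert$\big((u-\gamma f_i)/(1+|\gamma|),\,i-1\big)$.

Let $E_n=\{\theta:|L_n^T(\theta-c_n)|\le1\}$, $n\ge1$, be any sequence of nondegenerate ellipsoids.

> **Initial step.** Set $f_i(\theta)=\theta^i$ for each $i$.
>
> **$n$th step.** Call Insert$(u,d)$ for each of the $d$ components $u$ of $L_n^T(\theta-c_n)$. Output the resulting region $F_n$.

**Theorem 4.1.** *For every $n\ge1$ we have $F_n\subset F_{n-1}$ and*
$$\boldsymbol\Theta\cap E_1\cap\dots\cap E_n\ \subset\ F_n\ \subset\ c_n+9^d\sqrt d\,(E_n-c_n).$$

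*Proof.* Every function stored or passed on up to time $n$ has absolute value at most $1$ on $\boldsymbol\Theta\cap E_1\cap\dots\cap E_n$, because step 2 preserves this property. This gives the first inclusion. It also shows that the region is declared empty only when that intersection is empty.

Suppose that the region is not declared empty. Write $F^{(i)}=\{|f_j|\le9^j/3,\ j\le i\}$. We claim that after Insert$(u,i)$ the new $F^{(i)}$ is contained in the old one, and that the inserted function is bounded by $9^i$ on it.

The claim is clear for $i=0$. Let $i\ge1$. By induction, $F^{(i-1)}$ decreases. Also by induction, with $u$ and $f_i$ as they stand after step 1, on the new $F^{(i)}$ we have
$$|u|\le|\gamma|\,9^i/3+(1+|\gamma|)\,9^{i-1}=(1+4|\gamma|)\,9^{i-1}.$$
If there was no exchange, the $i$th constraint is unchanged, and $|\gamma|\le2$ gives $|u|\le9^i$. If there was an exchange, the inserted function is now $f_i$, so it is bounded by $9^i/3$. In that case $u$ is the old $f_i$ and $|\gamma|<1/2$. Hence $|u|\le9^i/3$, which is the old constraint. This proves the claim.

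Consequently $F_n\subset F_{n-1}$, and all $d$ components of $L_n^T(\theta-c_n)$ are bounded by $9^d$ on $F_n$. ∎

The set $F$ determines the $f_i$ up to signs, and the signs do not affect the output. Therefore $F_n=\tau(F_{n-1},E_n)$ for a single map $\tau$ that does not depend on $n$.

### 4.2 Polytopes with fewer extreme points

Consider a coordinate design, possibly adaptive, and fix $1\le k\le d$. Let $a_i(n)$ be the left endpoint of
$$\bigcap_{t\le n}\big[\hat\theta_t^i-w_i(t)/2,\ \hat\theta_t^i+w_i(t)/2\big].$$
If one of these intersections becomes empty, we output the empty set from then on. Until then,
$$a_i(t)\le a_i(n)\le a_i(t)+w_i(t),\qquad t\le n. \tag{4.1}$$
On the event (2.3), these inequalities also hold with $\theta^{*i}$ in place of $a_i(n)$.

A *gauge* of coordinate $i$, created at time $t$ with *multiplier* $M$, is the affine function
$$z(\theta)=\frac{\theta^i-a_i(t)}{M\,w_i(t)} .$$
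Its *length* is $Mw_i(t)$. The newest gauge of coordinate $i$ is called *current* and is denoted by $z_i$. The older ones are called *stale*.

Gauges are kept in lists $S_1,\dots,S_k$. With $K_b=6d\cdot3^{k-b}$, the region is
$$F=\Big\{\theta:\ z_i(\theta)\ge0\ \ (i\le d),\qquad \sum_{z\in S_b}z(\theta)\le K_b\ \ (b\le k)\Big\}. \tag{4.2}$$
The recursion runs in stages $s=1,2,\dots$. Stage $s$ lasts for $2^{sk}$ renewals and uses the multiplier $M_s=s^22^s$. Put $\Lambda=3^k+1$.

> **Initial step.** For each coordinate, put a gauge with multiplier $1$ in $S_k$.
>
> **$n$th step.** Let $i$ be the coordinate just observed, and let $s$ be the current stage. If the length of $z_i$ is less than $\Lambda M_sw_i(n)$, change nothing. Otherwise:
>
> 1. *Renew.* Create a gauge of coordinate $i$ with multiplier $M_s$, and put it in $S_1$.
> 2. *Flush.* Suppose that this is the $j$th renewal of the stage. For $b=1,\dots,k-1$ in turn, if $2^{sb}$ divides $j$, move the current gauges of $S_b$ to $S_{b+1}$ and delete the stale gauges of $S_b$.
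>
> Output the region $F_n$ given by (4.2).

For each list we need to store only the sum of its gauges and which current gauges it contains. The state of the recursion therefore has fixed dimension. The flushing schedule is borrowed from the dynamic data structures of Bentley and Saxe [BS80].

**Theorem 4.2.** *For every coordinate design, the sets $F_n$ are nested polytopes with at most $m_k$ extreme points. They attain the rate $(\log n)^{1/k}(\log\log n)^{5/2}$.*

The proof is in Appendix A.2.

### 4.3 Ellipsoids

Suppose that Assumption B holds and that $H=\int_0^\infty\beta^{-2}<\infty$. Put $\omega_n=\beta(\ell_n)^{-2}$, and define
$$Q_0(\theta)=\omega_0|\theta|^2,\qquad Q_n(\theta)=Q_{n-1}(\theta)+\omega_n\big(x_n^T(\theta-\hat\theta_n)\big)^2,\qquad F_n=\{Q_n\le2(d+H)/\alpha\}.$$
Unweighted sets of this form, with a growing threshold, appear in [APS12]. The one-step computation below is standard in least squares theory; compare [LW82]. The weights allow the threshold to stay fixed.

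**Proposition 4.3.** *For every design, the sets $F_n$ are nested ellipsoids, and they attain the rate $\beta(\ell_n)$.*

*Proof.* The functions $Q_n$ increase, so the sets are nested. Each $Q_n$ is nonnegative, and its quadratic part dominates $\omega_nV_n$. Hence the $V_n$-diameter of $F_n$ is at most $2\sqrt{2(d+H)/\alpha}\;\beta(\ell_n)$.

For coverage, put $\Delta_n=\hat\theta_n-\theta^*$ and $y=x_n^T\Delta_{n-1}$. Put also $g=x_n^TV_n^{-1}x_n$, which equals $1-e^{-(\ell_n-\ell_{n-1})}$. Since $\Delta_n=\Delta_{n-1}+V_n^{-1}x_n(\xi_n-y)$,
$$\begin{aligned}\mathbb E\big[\|\Delta_n\|_{V_n}^2+(x_n^T\Delta_n)^2\,\big|\,\mathscr F_{n-1}\big]&=\|\Delta_{n-1}\|_{V_{n-1}}^2-g(1-g)y^2+g+g^2\\&\le\|\Delta_{n-1}\|_{V_{n-1}}^2+2(\ell_n-\ell_{n-1}).\end{aligned}$$
The weights are predictable, nonincreasing and at most $1$, and $\sum_n\omega_n(\ell_n-\ell_{n-1})\le H$. Multiplying by $\omega_n$ and summing, we get $\mathbb E\sup_nQ_n(\theta^*)\le2|\theta^*|^2+2H\le2(d+H)$. Markov's inequality gives the coverage. ∎

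### 4.4 The cost of nestedness

**Theorem 4.4.**

1. *Nested polytopes with $2^d$ extreme points attain the rate $\sqrt{1+\ell_n}$ for every design, and the rate $\sqrt{\log\log n}$ for every coordinate design.*
2. *Let $1\le k\le d-1$ and $m_k\le m<m_{k+1}$. Nested polytopes with at most $m$ extreme points attain the rate $(\log n)^{1/k}(\log\log n)^{5/2}$ for every coordinate design. For some coordinate design, all of them miss the rate $(\log n)^{1/k}(\log\log n)^{-6}$.*
3. *Under Assumption B, nested ellipsoids can attain the rate $\beta(\ell_n)$ for every design if and only if $\int_0^\infty\beta^{-2}<\infty$.*

*In particular, the conclusion of Theorem 4.1 is impossible for ellipsoids, and for polytopes with fewer than $2^d$ extreme points, whatever constant replaces $9^d\sqrt d$.*

*Proof.* For part 1, apply Theorem 4.1 to the ellipsoids obtained from (2.2) and (2.3). Part 2 combines Theorems 4.2 and 3.1. In part 3, sufficiency is Proposition 4.3. Necessity is Theorem 3.2 for the design that samples only the first coordinate.

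An analogue of Theorem 4.1 would yield the rate $\sqrt{\log\log n}$ for every coordinate design. Theorem 3.1 with $k=d-1$ excludes this for polytopes, and Theorem 3.2 excludes it for ellipsoids. ∎

**Remark 4.5.** Two points remain open. The upper bound in part 2 is proved only for coordinate designs, and other designs may cost more when $m<2^d$. Also, we do not know whether the constant in Theorem 4.1 must be exponential in $d$.

## 5 Examples

**Example 5.1.** Let $Z_n=\theta^{*1}Z_{n-1}+\theta^{*2}u_{n-1}+\xi_n$, where $u$ is the control. Under the feedback $u_n=-\lambda Z_n$, nothing is learned in the direction $(\lambda,1)$, so a good region is long and thin along that direction. Suppose that a polygon has prescribed edge directions, none of them parallel to $(\lambda,1)$. If it contains a segment in that direction, then it contains a disc of proportional size, so it cannot be thin.

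Theorem 4.1 instead gives nested parallelograms whose edges rotate. They attain the rate $\sqrt{1+\ell_n}$ under every control policy, including those in which $\lambda$ is chosen from the data.

**Example 5.2.** Let $d=2$, and sample the second coordinate on a deterministic schedule with $N_2(n)\asymp\log n$. This is the order of exploration in a two-armed bandit with logarithmic regret. Nested rectangles have radius $O(\sqrt{\log\log n})$, and so do ellipses that are not required to be nested.

Condition (3.1), however, holds whenever $\beta(x)=o(\sqrt x)$. Nested ellipses therefore miss every such rate $\beta(\log n)$.

**Example 5.3.** For $d=6$ and coordinate designs, Theorem 4.4 gives the following exponents of $\log n$ in the best radius.

| Extreme points | 7–15 | 16–26 | 27–35 | 36–47 | 48–63 | 64 or more |
|---|---|---|---|---|---|---|
| Exponent | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 0 |

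Now take the budget of $2d$ points from [BCC17], and use the points as vertices. This budget suffices for $d=2$, and it gives the exponent $1/2$ for $d=3$. For $d\ge4$ we have $2d<3(d-1)\le m_2$. The exponent is then $1$, the same as for a simplex.

## A Appendix

### A.1 Martingales with few values

The extreme points of nested polytopes carry a Markov chain that runs backwards in time. The link between nested convex hulls and finite inhomogeneous chains goes back to Blackwell [Bla45]. We need a quantitative statement that such a chain splits into parts which rarely communicate.

**Lemma A.1.** *Let $Y$ be a mean-zero random vector in $\mathbb R^q$ with finitely many values. Suppose that the affine hull of any $q$ or fewer of these values is at distance at least $1$ from the origin. Then*
$$\mathbb E|\langle\phi,Y\rangle|\ge|\phi|\qquad\text{for all }\phi\in\mathbb R^q. \tag{A.1}$$

*Proof.* The mean-zero laws on the given values form a polytope, whose extreme points have affinely independent supports. It is enough to treat such a law, with weights $\lambda_j$ at points $y_j$. By the hypothesis there are exactly $q+1$ points, and their simplex contains the unit ball.

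For a unit vector $\phi$, let $\lambda^\pm$ be the barycentric coordinates of $\pm\phi$. They are nonnegative, and $\lambda^++\lambda^-=2\lambda$. Therefore
$$2=\sum_j(\lambda_j^+-\lambda_j^-)\langle\phi,y_j\rangle\le2\sum_j\lambda_j|\langle\phi,y_j\rangle| .\qquad∎$$

Fix $m\ge1$ and $D\ge3$. Put $c=6^{-2d-1}/m$ and $p=1+1/\log D$, so that $1<p<2$. For a bounded random vector $Y$, define
$$\Phi(Y)=\inf_{\det A=1}\mathbb E|AY|^p .$$
This minimization is the normalization of Lewis [Lew78].

**Lemma A.2.** *Let $(Y_t,\mathscr G_t)_{0\le t\le T}$ be a mean-zero martingale in $\mathbb R^q$, $1\le q\le d$, with $|Y_t|\le D$. Suppose that $Y_0$ satisfies (A.1) and is a function of a $\mathscr G_0$-measurable variable $X$ with at most $m$ values. Then*
$$1\le\Phi(Y_0)\le\Phi(Y_T)\le D^2 .$$
*If $\eta:=\log(\Phi(Y_T)/\Phi(Y_0))\le1$, there are values $v_0,\dots,v_q$ of $X$ and disjoint sets $U_0,\dots,U_q\subset\mathbb R^q$ such that*
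$$\mathbb P(X=v_i)\ge c/D,\qquad \mathbb P(Y_t\notin U_i\text{ for some }t\mid X=v_i)\le64c^{-4}\eta\log D .$$

*Proof.* By (A.1) and Jensen's inequality, $\mathbb E|AY_T|^p\ge\mathbb E|AY_0|^p\ge\|A\|^p$ for every matrix $A$. Together with $\mathbb E|Y_T|^p\le D^2$, this gives the first assertion. It also shows that the infimum is attained.

*Normalization.* Let $A$ attain $\Phi(Y_T)$, and put $W_t=AY_t/\Phi(Y_T)^{1/p}$. Then $|W_t|\le D$ and $\mathbb E|W_0|^p\le\mathbb E|W_T|^p=1$. Moreover,
$$\mathbb E|A'W_0|^p\ge e^{-\eta}\qquad\text{whenever }\det A'=1. \tag{A.2}$$
Given a unit vector $\phi$, let $A'$ multiply $\phi$ by $6^{q-1}$ and its orthogonal complement by $1/6$. Minkowski's inequality gives
$$e^{-1}\le6^{q-1}\|\langle\phi,W_0\rangle\|_{L^p}+1/6,$$
so $\|\langle\phi,W_0\rangle\|_{L^p}\ge6^{-q}$. Since $|W_0|^{p-1}\le e$ and $W_0$ has mean zero,
$$\mathbb E\langle\phi,W_0\rangle_+\ge6^{-2q}/(2e)\ge mc .$$

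*Choice of the values.* Write $\mu(v)=\mathbb P(X=v)$, and let $w(v)$ be the corresponding value of $W_0$. By the last inequality, for each unit vector $\phi$ there is a value $v$ with $\mu(v)\langle\phi,w(v)\rangle\ge c$. Since $\mu(v)|w(v)|\le\mathbb E|W_0|\le1$, this value satisfies
$$\mu(v)|w(v)|\ge c,\qquad\big\langle\phi,\,w(v)/|w(v)|\big\rangle\ge c .$$
Any $q$ or fewer vectors in $\mathbb R^q$ lie in some half-space $\{\langle\phi,\cdot\rangle\le0\}$. We can therefore choose $v_0,\dots,v_q$ successively, so that the vectors $w_i=w(v_i)$ satisfy $\mu(v_i)|w_i|\ge c$ and have directions at mutual distance at least $c$.

It follows that $\mu(v_i)\ge c/D$. Also $|w_i|\ge c$, so $\mu(v_i)|w_i|^p\ge c^2$.

Let $B_i$ be the open ball with center $w_i$ and radius $c|w_i|/4$. The direction of any point of $B_i$ is at distance less than $c/2$ from that of $w_i$, so these balls are disjoint. Put $U_i=\Phi(Y_T)^{1/p}A^{-1}B_i$.

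*Exit probabilities.* The function
$$h_i(y)=|y|^p-|w_i|^p-p|w_i|^{p-2}\langle w_i,y-w_i\rangle$$
is convex and nonnegative, and it vanishes at $w_i$. On $B_i$ its Hessian is at least $\tfrac12(p-1)|w_i|^{p-2}\,\mathrm{Id}$. Hence $h_i\ge(p-1)c^2|w_i|^p/64$ on the boundary of $B_i$, and by convexity also outside $B_i$.

By the martingale property, conditional Jensen's inequality and (A.2),
$$\mu(v_i)\,\mathbb E[h_i(W_T)\mid X=v_i]\le\mathbb E|W_T|^p-\mathbb E|W_0|^p\le1-e^{-\eta}\le\eta .$$
Apply Doob's inequality to the submartingale $h_i(W_t)$, conditionally on $X=v_i$. The probability of leaving $B_i$ is at most
$$\frac{64\eta}{(p-1)c^2\mu(v_i)|w_i|^p}\le64c^{-4}\eta\log D .\qquad∎$$

### A.2 Deferred proofs

In the proofs of the lower bounds, $\mathbb P$ is the joint law under which $\theta^*\sim\mathcal N(0,\mathrm{Id})$ and the data follow $\mathbb P_{\theta^*}$. Given $\mathscr F_n$, the parameter then has law $\mathcal N(\hat\theta_n,V_n^{-1})$. By Fubini's theorem, it is enough to show that the event (2.1) is $\mathbb P$-null.

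**Proof of Theorem 3.1.** Put $m=m_{k+1}-1$. Partition the coordinates into nonempty groups $G_1,\dots,G_{k+1}$, of sizes $d_j$, such that $\prod_j(d_j+1)=m_{k+1}$. Write $\Pi_j=\prod_{i\le j}(d_i+1)$. Constants $C$ depend only on $d$.

*Step 1: the design.* The design consists of consecutive stages $s=1,2,\dots$. In stage $s$, put $R=s^42^s$. A *burst* of $G_j$ samples each coordinate of $G_j$ until its count has been multiplied by $16^s$.

Blocks are time intervals, defined recursively. A block of level $0$ is a single time. A block $J=[t_0,t]$ of level $j\ge1$ consists of $R$ consecutive blocks $J_\nu=[t_{\nu-1},t_\nu]$ of level $j-1$, followed by a burst of $G_j$ during $(t_R,t]$. For $j=1$ this means that $t_0=\dots=t_R$. On $[t_0,t_R]$ the coordinates of $G_j$ have a common constant count, which we denote by $N_J$. Stage $s$ is one block of level $k+1$.

In stage $s$ the group $G_1$ has $R^k$ bursts, and every other group has between $1$ and $R^k$. So, for large $s$ and all $n$ in stage $s$, we have $\log n\le CsR^k$ and $\log\log n\ge s/C$. Consequently
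$$(\log n)^{1/k}(\log\log n)^{-6}\le C2^s/s .$$
Let $\Omega_s$ be the event that $F_n\ne\emptyset$ and $r_n\le2^s$ at all times $n$ of stage $s$, endpoints included. The event (2.1) is contained in $\liminf_s\Omega_s$. By Fatou's lemma, it is enough to prove that $\mathbb P(\Omega_s)\to0$.

*Step 2: regular blocks.* Let $\mathcal V_n$ be the set of extreme points of $F_n$. Call a block $J$ of level $j\ge1$ *regular* if the affine hull of any $d_j$ or fewer points $v^{G_j}$, $v\in\mathcal V_{t_R}$, is at distance at least $2/(s\sqrt{N_J})$ from $\theta^{*G_j}$.

There are at most $2^m$ such hulls, and each lies in a hyperplane determined by $\mathscr F_{t_R}$. Given $\mathscr F_{t_R}$, the vector $\theta^{*G_j}$ is normal with covariance $\mathrm{Id}/N_J$. Hence $J$ is irregular with probability at most $2^{m+1}/s$.

For a function $f$ of time and a block $J=\{t\}$ of level $0$, put $\operatorname{av}_Jf=f(t)$ and $\iota(J)=0$. At higher levels put
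$$\operatorname{av}_Jf=\frac1R\sum_\nu\operatorname{av}_{J_\nu}f,\qquad\iota(J)=\mathbf 1\{J\text{ is irregular}\}+\frac1R\sum_\nu\iota(J_\nu).$$
Every block of stage $s$ then satisfies
$$\mathbb E\,\iota(J)\le C/s. \tag{A.3}$$

*Step 3: counting extreme points.* Fix an outcome in $\Omega_s$. Since $F_n\subset F_{n-1}$, each $v\in\mathcal V_n$ is the mean of some probability measure on $\mathcal V_{n-1}$. Choose one such measure for each $v$ and $n$. These measures are the transitions of an auxiliary Markov chain $X_n\in\mathcal V_n$, which runs backwards in time and is a martingale. Let $\mathbb Q_{t,v}$ be its law when it starts from $v$ at time $t$.

Put $D=s2^{s+1}$ and $\varepsilon=c/(2D)$, with $c$ as in Appendix A.1. Put also
$$\zeta=\frac{256c^{-4}\log^2D+2}{\varepsilon R},\qquad\text{so that }\ \zeta\le C/s .$$

**Claim.** *Let $J$ be a block of level $j$ with right endpoint $t$. Let $v\in\mathcal V_t$, and let $A_n\subset\mathcal V_n$ for $n\in J$. If $\mathbb Q_{t,v}(X_n\notin A_n\text{ for some }n\in J)\le\varepsilon$, then*
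$$\operatorname{av}_J\#A_n\ge\Pi_j\,\big(1-\iota(J)-j\zeta\big). \tag{A.4}$$

We use induction on $j$. For $j=0$ the hypothesis forces $v\in A_t$, which gives (A.4). Let $j\ge1$. We may assume that $J$ is regular, since otherwise the right side of (A.4) is not positive.

Under $\mathbb Q_{t,v}$, consider the mean-zero backward martingale
$$Y_n=\pi(X_n),\qquad \pi(u)=s\sqrt{N_J}\,(u-v)^{G_j},\qquad t_0\le n\le t_R .$$
At time $t$ the count of $G_j$ is $16^sN_J$, and $r_t\le2^s$. Hence $|\pi(\theta^*)|\le s2^{-s}\le1$. It follows that $|Y_n|\le s2^s+1\le D$. It also follows, by regularity, that $Y_{t_R}$ satisfies the hypothesis of Lemma A.1. By that lemma and Jensen's inequality, every $Y_n$ satisfies (A.1).

Lemma A.2 now shows that the numbers $\eta_\nu=\log\big(\Phi(Y_{t_{\nu-1}})/\Phi(Y_{t_\nu})\big)$ are nonnegative and have sum at most $2\log D$.

Let $\varepsilon_\nu$ be the probability that $X_n\in A_n$ for all $n\in[t_\nu,t]$, but not for all $n\in J_\nu$. These events are disjoint, so $\sum_\nu\varepsilon_\nu\le\varepsilon$. Call $\nu$ *good* if
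$$64c^{-4}\eta_\nu\log D\le\varepsilon/2\qquad\text{and}\qquad\varepsilon_\nu\le\varepsilon^2/2 .$$
The bounds on the two sums show that at most $\zeta R$ indices fail to be good.

Let $\nu$ be good, so that in particular $\eta_\nu\le1$. Apply Lemma A.2 to the martingale running from $t_\nu$ down to $t_{\nu-1}$, with $X=X_{t_\nu}$. We obtain points $v_0,\dots,v_{d_j}\in\mathcal V_{t_\nu}$ and disjoint sets $U_0,\dots,U_{d_j}$.

The chain is at $v_i$ at time $t_\nu$ with probability at least $c/D=2\varepsilon$. So with probability at least $\varepsilon$ it is there and has stayed in the sets $A_n$ throughout $[t_\nu,t]$. The Markov property then gives
$$\mathbb Q_{t_\nu,v_i}(X_n\notin A_n\text{ for some }n\in J_\nu)\le\varepsilon_\nu/\varepsilon\le\varepsilon/2 .$$
Under $\mathbb Q_{t_\nu,v_i}$, the probability that $Y_n$ leaves $U_i$ during $J_\nu$ is also at most $\varepsilon/2$.

The induction hypothesis therefore applies to the block $J_\nu$, the point $v_i$ and the sets $A_n\cap\pi^{-1}(U_i)$. These sets are disjoint for different $i$. Summing over $i$, we obtain
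$$\operatorname{av}_{J_\nu}\#A_n\ge\Pi_j\big(1-\iota(J_\nu)-(j-1)\zeta\big).$$
If $\nu$ is not good, this inequality holds trivially once $\Pi_j$ is subtracted from its right side. Averaging over $\nu$ gives (A.4).

*Step 4: conclusion.* Apply the Claim to the whole stage $J$, with $A_n=\mathcal V_n$. On $\Omega_s$ it gives
$$m_{k+1}-1\ge m_{k+1}\big(1-\iota(J)-(k+1)\zeta\big).$$
For large $s$ this forces $\iota(J)\ge1/(2m_{k+1})$. By (A.3) and Markov's inequality, $\mathbb P(\Omega_s)\le C/s$. ∎

**Proof of Theorem 3.2.** Put $n_j=4^j$ and $\beta_j=\beta(j)$. Let $c_j$ be the center of $F_{n_j}$. Let $a_j$ and $b_j$ be the half-lengths of its projections on the first and second axes.

For an integer $K$, let $\Omega_K$ be the event that $\theta^*\in F_n$ for all $n$, that $b_0\le K$, and that $a_j\le K2^{-j}\beta_j$ for all $j$. By Assumption B and the hypothesis on $N_1$, the event (2.1) is contained in $\bigcup_K\Omega_K$. We show that each $\Omega_K$ is null. Since the posterior has a density, $a_j$ and $b_j$ are almost surely positive on $\Omega_K$.

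*Moving the center shortens the second projection.* Let $\|\cdot\|$ be the Hilbert norm, on the span of $F_{n_j}-c_j$, whose unit ball is that set. Choose a vector $z$, with second coordinate $b_{j+1}$, such that $c_{j+1}\pm z\in F_{n_{j+1}}$. Both points lie in $F_{n_j}$, so the parallelogram law gives $\|c_{j+1}-c_j\|^2+\|z\|^2\le1$. Therefore
$$\frac{(c^1_{j+1}-c^1_j)^2}{a_j^2}\le1-\frac{b_{j+1}^2}{b_j^2}\le2\log\frac{b_j}{b_{j+1}} .$$
Put $\delta_j=2^j|c_{j+1}^1-c_j^1|/\beta_j$ and $y_j=2^j|c_j^1-\theta^{*1}|/\beta_j$. On $\Omega_K$ we have, for every $J$,
$$\sum_{j<J}\delta_j^2\le2K^2\log(K/b_J),\qquad y_J\le K .$$

Assumption B gives a constant $C$ with $\beta_{j+l}\le C(1+l)^C\beta_j$ for all $j,l\ge0$. Put $g_l=C(1+l)^C2^{-l}$, a summable sequence. The triangle inequality gives $y_j\le\sum_{i=j}^{J-1}g_{i-j}\delta_i+g_{J-j}y_J$. By Young's convolution inequality, on $\Omega_K$,
$$\sum_{j<J}y_j^2\le C'K^2\big(1+2\log(K/b_J)\big), \tag{A.5}$$
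where $C'$ depends only on $\beta$.

*The center cannot be too accurate.* Fix $\epsilon>0$ and put $H_J=\sum_{j<J}\beta_j^{-2}$. Since $N_1(n_j)\le2\cdot4^j$, the posterior law gives $\mathbb P(\beta_jy_j<\epsilon)\le2\epsilon$. By Markov's inequality, outside an event of probability $4\epsilon$,
$$\sum_{j<J}y_j^2\ge\epsilon^2H_J/2 .$$
Similarly, outside an event of probability $\epsilon$, the second coordinates of $\theta^*$ and $c_J$ differ by at least $\epsilon/\sqrt{N_2(n_J)}$. On $\Omega_K$, this difference is a lower bound for $b_J$.

Suppose that $\mathbb P(\Omega_K)>5\epsilon$. Then (A.5) implies, for every $J$,
$$\epsilon^2H_J/2\le C'K^2\big(1+2\log(K/\epsilon)+\log N_2(n_J)\big).$$
This contradicts (3.1), because $\int_0^{\log n_J}\beta^{-2}\le2H_J$. Since $\epsilon$ was arbitrary, $\mathbb P(\Omega_K)=0$. ∎

**Proof of Theorem 4.2.** Write $M(z)$ for the multiplier of a gauge $z$. Let $G_b$ now denote the set of coordinates whose current gauge is in $S_b$. These sets partition the coordinates. We begin with three properties that hold after every renewal and every flush.

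(a) *We have $\sum_{z\in S_b}1/M(z)\le3d$.* In stage $s$, the list $S_b$ receives a delivery once every $2^{s(b-1)}$ renewals. If $b<k$, the list is emptied after every $2^s$ deliveries, and in particular at the end of the stage. The list $S_k$ receives $2^s$ deliveries during the stage. A delivery contains at most $d$ gauges, all created in the current stage. Including the initial gauges, the sum is at most $d+d\sum_ss^{-2}\le3d$.

(b) *Every gauge in $S_b$ belongs to a coordinate in $G_1\cup\dots\cup G_b$.* A renewal preserves this, because it moves a coordinate to $G_1$. The list $S_b$ is flushed only when $S_1,\dots,S_{b-1}$ are empty, so a flush preserves it too.

(c) *Let $z$ be a gauge of coordinate $i$ that has been followed by $j\ge1$ renewals of that coordinate. Wherever $z_i\ge0$, we have $0\le z\le1/M(z)+\Lambda^{-j}z_i$.* This follows from (4.1), since each renewal divides the length by at least $\Lambda$.

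We have $\sum_{j\ge1}\Lambda^{-j}=3^{-k}$. So, wherever all current gauges are nonnegative, (a)–(c) give
$$\sum_{i\in G_b}z_i\ \le\ \sum_{z\in S_b}z\ \le\ \sum_{i\in G_b}z_i+3d+3^{-k}\sum_{i\in G_1\cup\dots\cup G_b}z_i . \tag{A.6}$$

*Coverage.* On the event (2.3), every gauge satisfies $0\le z(\theta^*)\le1/M(z)$. By (a), $\theta^*$ satisfies all the constraints in (4.2).

*Nestedness.* A renewal strengthens the constraint $z_i\ge0$ and adds a nonnegative term to the first sum. A flush of $S_b$ adds nonnegative terms to the sum over $S_{b+1}$ and removes the $b$th constraint. We must check that this constraint still holds on the new region.

Just before the flush, $G_1,\dots,G_{b-1}$ are empty. On the new region, the moved gauges sum to at most $K_{b+1}$. By (A.6), the old sum over $S_b$ is therefore at most $3d+2K_{b+1}\le K_b$.

*Extreme points.* Let $F^{(b)}$ be the polytope, in the coordinates $G_1\cup\dots\cup G_b$, that is defined by their sign constraints and the first $b$ sum constraints. By (b), this is well defined. Let $y$ denote the coordinates in $G_1\cup\dots\cup G_{b-1}$. The $b$th constraint has the form
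$$\sum_{i\in G_b}\lambda_iz_i\le K_b-\psi(y),$$
with $\lambda_i\ge1$ and $\psi$ affine. Set $z_i=0$ for $i\in G_b$ in (A.6). For $y\in F^{(b-1)}$ we obtain
$$\psi(y)\le3d+3^{-k}(K_1+\dots+K_{b-1})\le6d\le K_b .$$
Thus the fiber of $F^{(b)}$ over every $y\in F^{(b-1)}$ is a simplex, possibly degenerate, whose $\#G_b+1$ vertices are affine functions of $y$. Hence $F^{(b)}$ is the convex hull of $\#G_b+1$ affine images of $F^{(b-1)}$. By induction, $F=F^{(k)}$ has at most $\prod_b(\#G_b+1)\le m_k$ extreme points.

*Radius.* Each renewal divides a length by at least $\Lambda$. The length of $z_i$ starts at $w_i(0)$, and at time $n$ it is at least $\kappa/\sqrt{n+1}$. So there are $O(\log n)$ renewals by time $n$. The current stage $s$ therefore satisfies $2^{(s-1)k}=O(\log n)$, which gives
$$M_s=O\big((\log n)^{1/k}(\log\log n)^2\big).$$
By the renewal rule, the length of $z_i$ after step $n$ is at most $\Lambda M_sw_i(n)$. Also $0\le z_i\le K_1$ on $F_n$. On the event (2.3), every $\theta\in F_n$ therefore satisfies
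$$\sqrt{N_i(n)}\,|\theta^i-\theta^{*i}|\le K_1\Lambda M_s\,\kappa\sqrt{\log\log(16(n+1))},\qquad i=1,\dots,d,$$
which is the stated rate. ∎
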